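# Error Thresholds for Gaussian Process Change Point Detection from One Density Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The change point detector ADAGA (Caldarelli et al., 2022) rests on a likelihood ratio test, with explicit thresholds that keep each of its two error probabilities below a prescribed level $\delta$. We prove both guarantees at once. On the set where the test errs, the density of the data is at most $\delta$ times another Gaussian density, and integrating finishes the proof. The argument needs no reduction to independent $\chi^2$ variables, no optimization and no distinction between tail regimes. It also gives more than the original theorems: the constant $8$ in the thresholds can be lowered to $2/(1-\ln 2)\approx 6.52$, and no smaller constant works for both errors.

## 1. Introduction

An online change point detector must repeatedly decide whether its latest observations still follow the current model, and a user needs to know how often this decision is wrong. For Gaussian process (GP) models, Keshavarz et al. (2018) give such guarantees for changes in the mean, and Han et al. (2019) for changes in the covariance. Caldarelli et al. (2022) address both kinds of change with ADAGA. Their main theoretical result, Theorems 3.3 and 3.4 of their paper, gives one threshold for each type of error. Its proof writes the test statistic as a sum of independent Gamma variables, shows that these are subexponential, and then quotes and inverts a tail bound.

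Shorter proofs follow from work on Gaussian quadratic forms, a subject associated with Hanson & Wright (1971). The inequalities of Laurent & Massart (2000) imply both guarantees, and Theorem 2.2 of Spokoiny (2013) implies the one for type II errors. The shortest route to both that we know is the textbook proof of Giraud (2021, Theorem B.8), revisited by Moshksar (2021; 2024). It rotates the Gaussian vector, multiplies $\chi^2$ moment generating functions, bounds a logarithm, and solves a constrained minimization in two regimes. The recent proofs of Ziemann (2025) and Skórski (2026) concern sub-Gaussian vectors and contain a Gaussian computation of this kind as a step.

However, the split into regimes is unnecessary. The maximum that defines a threshold amounts to two inequalities, and a single rescaling lets us use them together. After this rescaling, the same change of measure works for every spectrum, every confidence level and both errors.

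The ingredients are classical. Bounding an error probability by comparing densities on the error set goes back to Neyman & Pearson (1933) and Wald (1945). Our comparison density is an exponential tilt, so the argument is a form of the method of Cramér (1938) and Chernoff (1952). Bounding a power series term by term is the device behind the inequality of Bennett (1962), and Moshksar (2021) applies it to the same logarithm as we do.

**Contributions** In this note, we

- prove both ADAGA guarantees from one pointwise inequality, without citing any concentration result,
- obtain the best common constant in the thresholds from the same lines,
- deduce that the best constant in the Gaussian Hanson–Wright inequality is $(1-\ln 2)/2$.

## 2. Background: The ADAGA Test

We recall only what is needed to state the guarantees. The streaming algorithm is described by Caldarelli et al. (2022, Section 3).

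**Hypotheses** Let $\mathbf y\in\mathbb R^n$ hold the most recent observations, called the subwindow. Two GP models assign positive definite covariance matrices to $\mathbf y$: the model of the whole window gives $\mathbf V_{H_0}$, and the model of the subwindow gives $\mathbf V_{new}$. The null hypothesis uses the first model. The alternative uses the normalized product of the two densities. Thus, for $k\in\{0,1\}$,

$$
H_k:\ \mathbf y\sim\mathcal N(\mathbf 0,\mathbf V_{H_k}),\qquad \mathbf V_{H_1}=\left(\mathbf V_{H_0}^{-1}+\mathbf V_{new}^{-1}\right)^{-1}.
$$

As in the original theorems and their proofs, these matrices are held fixed when probabilities are computed. The randomness of fitting the hyperparameters is not part of the model.

**Test Statistic** ADAGA rejects $H_0$ for large values of

$$
\mathcal R=2\ln\frac{p(\mathbf y|H_1)}{p(\mathbf y|H_0)}=\text{const}-\mathbf y^T\mathbf V_{new}^{-1}\mathbf y .
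$$

Let $\mu_{H_k}=\mathbb E[\mathcal R|H_k]$, and let $\lambda_{i,H_k}>0$ be the eigenvalues of $\mathbf V_{H_k}^{1/2}\mathbf V_{new}^{-1}\mathbf V_{H_k}^{1/2}$. Since $\mathbb E[\mathbf y^T\mathbf V_{new}^{-1}\mathbf y|H_k]=\operatorname{Tr}[\mathbf V_{new}^{-1}\mathbf V_{H_k}]$, we have

$$
\mathcal R-\mu_{H_k}=\sum_i\lambda_{i,H_k}-\mathbf y^T\mathbf V_{new}^{-1}\mathbf y. \tag{1}
$$

## 3. Thresholds by Density Comparison

This section states our results. Theorem 3.1 and Corollary 3.2 are proven in Section A, and the two supplementary results in Section B.

### 3.1. Error Guarantees

**Controlling Both Errors** For $m>0$, define the margins

$$
t_k(m)=\max\left\{\sqrt{m\sum_i\lambda_{i,H_k}^2},\ \ m\max_i\lambda_{i,H_k}\right\}. \tag{2}
$$

**Theorem 3.1.** *For every $m>0$,*

$$
\mathbb P\big[\mathcal R\ge\mu_{H_0}+t_0(m)\,\big|\,H_0\big]\le(2/e)^{m/2},
\qquad
\mathbb P\big[\mathcal R\le\mu_{H_1}-t_1(m)\,\big|\,H_1\big]\le(2/e)^{m/2}.
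$$

The choice $m=8\ln(1/\delta)$ gives exactly the thresholds of ADAGA.

**Corollary 3.2** (Caldarelli et al., 2022, Theorems 3.3 and 3.4)**.** *For $\delta\in(0,1)$, let*

$$
\mathcal T_I=\mu_{H_0}+t_0\big(8\ln(1/\delta)\big),\qquad \mathcal T_{II}=\mu_{H_1}-t_1\big(8\ln(1/\delta)\big).
$$

*Then $\mathbb P[\mathcal R\ge\mathcal T_I|H_0]\le\delta$ and $\mathbb P[\mathcal R\le\mathcal T_{II}|H_1]\le\delta$.*

In particular, when $\mathcal T_I\le\mathcal T_{II}$, every threshold between them controls both errors.

### 3.2. The Best Constant

The bound in Theorem 3.1 has the best possible exponent.

**Proposition 3.3.** *Let $c>0$. Corollary 3.2 holds with $c$ in place of $8$, for all $n$, $\delta$, $\mathbf V_{H_0}$ and $\mathbf V_{new}$, if and only if $c\ge 2/(1-\ln2)$.*

The obstruction comes from type II errors. For type I errors alone, the smaller margin $2\sqrt{\ln(1/\delta)\sum_i\lambda_{i,H_0}^2}$ is known to suffice (Laurent & Massart, 2000).

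**Indefinite Forms** The proof never uses that the eigenvalues share a sign, so it applies to any symmetric matrix.

**Proposition 3.4.** *Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$, let $\mathbf A\neq\mathbf 0$ be symmetric, and let $t>0$. Then*

$$
\mathbb P\big[\mathbf g^T\mathbf A\mathbf g-\operatorname{Tr}\mathbf A\ge t\big]\le\exp\left(-\kappa\min\left\{\frac{t^2}{\|\mathbf A\|_F^2},\frac{t}{\|\mathbf A\|_{op}}\right\}\right)
$$

*with $\kappa=(1-\ln2)/2\approx0.1534$. No larger absolute constant is valid.*

The textbook value is $\kappa=1/8$. Moshksar (2021) reaches about $0.1457$ and notes that the largest value is unknown. Moshksar (2024) reaches about $0.1524$ for positive semidefinite $\mathbf A$. For $\mathbf A=\mathbf I_n$, our constant already appears in Spokoiny (2013, proof of Theorem 2.1). We are not aware of an earlier statement for general $\mathbf A$.

## 4. Comparison with Earlier Proofs

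Table 1 lists what each route to Corollary 3.2 requires. All of them, ours included, use exponential tilting and an estimate of a logarithm.

*Table 1.* Steps used to obtain the thresholds.

| Proof | Distributional input | Estimate of the logarithm | Passage to the threshold |
|---|---|---|---|
| Caldarelli et al. (2022) | Independent Gamma variables and their moment generating functions | One for each sign | Quoted subexponential sum rule and tail bounds, then inversion |
| Laurent & Massart (2000) | Independent $\chi^2$ variables and their moment generating functions | One for each tail | Inversion of a Legendre transform, then comparison with (2) |
| Spokoiny (2013), type II only | As above | One | Two regimes, with a different tilt in each |
| Giraud (2021), Moshksar (2021) | As above | One | Constrained minimization in two regimes, then inversion |
| Section A | The formula for a Gaussian density | One | Direct substitution of (2) |

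The main saving is in the last column. The analysis of regimes disappears, and it is also the step at which Moshksar (2021) loses the optimal constant. A second saving is that we never transform $\mathbf y$ or identify the law of $\mathcal R$. The eigenvalues enter only through a trace and a determinant.

## 5. Conclusion

Both error guarantees of ADAGA follow from one lower bound on a ratio of Gaussian densities. The same bound lowers the constant in the thresholds from $8$ to its optimal common value, using only quantities that the algorithm already computes.

## A. Proof of the Error Guarantees

*Proof of Theorem 3.1.* Fix $k\in\{0,1\}$. Write $\mathbf V=\mathbf V_{H_k}$, let $p$ be the density of $\mathcal N(\mathbf 0,\mathbf V)$, and set

$$
\mathbf W=(-1)^{k+1}\frac{m}{t_k(m)}\,\mathbf V_{new}^{-1}.
$$

Let $a_i=(-1)^{k+1}m\lambda_{i,H_k}/t_k(m)$ be the eigenvalues of $\mathbf V^{1/2}\mathbf W\mathbf V^{1/2}$, and let $E$ be the event in the theorem. By (2) and (1),

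$$
|a_i|\le1,\qquad \sum_i a_i^2\le m,\qquad E=\Big\{\mathbf y:\ \mathbf y^T\mathbf W\mathbf y-\sum_i a_i\ge m\Big\}. \tag{3}
$$

Since $a_i^j\le a_i^2$ for $j\ge2$,

$$
\ln\Big(1-\frac{a_i}{2}\Big)=-\frac{a_i}{2}-\sum_{j\ge2}\frac{a_i^j}{j2^j}\ \ge\ -\frac{a_i}{2}-\Big(\ln2-\frac12\Big)a_i^2. \tag{4}
$$

The matrix $\mathbf V^{-1}-\frac12\mathbf W=\mathbf V^{-1/2}\big(\mathbf I-\frac12\mathbf V^{1/2}\mathbf W\mathbf V^{1/2}\big)\mathbf V^{-1/2}$ is positive definite, with determinant $\det(\mathbf V^{-1})\prod_i(1-a_i/2)$. Let $q$ be the centered Gaussian density with this inverse covariance. For $\mathbf y\in E$, (4) and (3) give

$$
2\ln\frac{q(\mathbf y)}{p(\mathbf y)}=\frac12\mathbf y^T\mathbf W\mathbf y+\sum_i\ln\Big(1-\frac{a_i}{2}\Big)\ \ge\ \frac m2-\Big(\ln2-\frac12\Big)m=(1-\ln2)\,m .
$$

Hence $p\le(2/e)^{m/2}q$ on $E$, and so $\int_E p\le(2/e)^{m/2}$. $\square$

*Proof of Corollary 3.2.* For $m=8\ln(1/\delta)$, we have $(2/e)^{m/2}=\delta^{4(1-\ln2)}\le\delta$, because $\ln2<3/4$. $\square$

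## B. Optimality of the Constant

The proof of the error guarantees does not depend on this section.

*Proof of Proposition 3.3.* With $m=c\ln(1/\delta)$, Theorem 3.1 bounds both errors by $\delta^{c(1-\ln2)/2}$. This is at most $\delta$ when $c\ge2/(1-\ln2)$.

Now let $c<2/(1-\ln2)$. Take $\mathbf V_{H_0}=\mathbf V_{new}=\mathbf I_n$ and $\delta=e^{-n/c}$. Then $m=n$, $\mathbf V_{H_1}=\frac12\mathbf I_n$, $\lambda_{i,H_1}=\frac12$ and $t_1(m)=n/2$. By (1), the type II error event is $\{\|\mathbf y\|^2\ge n\}$.

Let $p$ and $q$ be the densities of $\mathcal N(\mathbf 0,\frac12\mathbf I_n)$ and $\mathcal N(\mathbf 0,\mathbf I_n)$, so that $p(\mathbf y)=2^{n/2}e^{-\|\mathbf y\|^2/2}q(\mathbf y)$. Integrating over the shell $S_n=\{n\le\|\mathbf y\|^2\le n+2\sqrt n\}$ gives

$$
\mathbb P\big[\|\mathbf y\|^2\ge n\,\big|\,H_1\big]\ \ge\ (2/e)^{n/2}e^{-\sqrt n}\int_{S_n}q\ =\ \exp\Big(-\frac{1-\ln2}{2}\,n-O(\sqrt n)\Big). \tag{5}
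$$

The last step holds because, by the central limit theorem, $\int_{S_n}q$ tends to the standard normal probability of $[0,\sqrt2]$, which is positive. Since $1/c>(1-\ln2)/2$, the right side of (5) exceeds $\delta=e^{-n/c}$ for large $n$. $\square$

*Proof of Proposition 3.4.* Let $m$ be the minimum in the statement, and put $\mathbf V=\mathbf I_n$ and $\mathbf W=(m/t)\mathbf A$. The eigenvalues of $\mathbf W$ and the event in question satisfy (3). The rest of the proof of Theorem 3.1 uses only (3), so the probability is at most $(2/e)^{m/2}=e^{-\kappa m}$.

For $\mathbf A=\mathbf I_n$ and $t=n$, we have $m=n$, and the probability is $\mathbb P[\|\mathbf g\|^2\ge2n]$. This equals the left side of (5). Letting $n\to\infty$ rules out every larger constant. $\square$
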